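\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Optimal sparse Hanson--Wright inequalities\\ for pairwise independent masks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting coordinates of a Gaussian vector independently reduces the variance of a diagonal-free quadratic form, but leaves the exponential rate of its tail unchanged. We ask how much can be gained if the deletions are only pairwise independent, a condition that already fixes the mean and variance of every quadratic form. For each matrix and each choice of retention probabilities, we determine the smallest possible $L_r$ deviation up to universal constants. One mask attains it for all $r\ge2$. The answer is the bound of Dai, He, Wang and Zhu for $\alpha$-sub-exponential variables with $\alpha\le1$, evaluated at $\alpha=2$, where it fails for independent masks. The main step is to construct an exactly pairwise independent sample for which every sampled principal submatrix satisfies Tropp's norm bound without logarithmic factors. We give applications to norms of sparse vectors, leverage score sampling and expander graphs.
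\end{abstract}

\section{Introduction}

Let $A=(a_{ij})$ be a real symmetric $n\times n$ matrix. For a random vector $\xi$ write
\[
Z_A(\xi)=\xi^\T A\xi-\E\,\xi^\T A\xi .
\]
Suppose that $\zeta$ has independent centered coordinates with $\|\zeta_i\|_{\Psi_\alpha}\le L$, that is, $\E\exp(|\zeta_i/L|^\alpha)\le2$, where $0<\alpha\le2$. In moment form, the Hanson--Wright inequality states that
\begin{equation}\label{HW}
\|Z_A(\zeta)\|_{L_r}\lesssim_\alpha L^2\big(\sqrt r\,\|A\|_F+r^{2/\alpha}\|A\|\big),\qquad r\ge2 .
\end{equation}
See \cite{HW,RV13} for $\alpha=2$ and Sambale \cite{Sam} for general $\alpha$.

Fix $p_1,\dots,p_n\in(0,1]$. A \emph{mask} is a random vector $\delta\in\{0,1\}^n$, independent of $\zeta$, with $\E\delta_i=p_i$. It defines the sparse vector $\xi=(\delta_i\zeta_i)_{i\le n}$. Put
\[
p_{ij}=p_ip_j\ \ (i\ne j),\qquad p_{ii}=p_i,\qquad \gamma(A)=\sum_{i,j}a_{ij}^2p_{ij}.
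\]
When the $\delta_i$ are independent, Zhou \cite{Zhou} (for $\alpha=2$) and Dai, He, Wang and Zhu \cite{DHWZ} (for $0<\alpha\le2$) proved
\begin{equation}\label{sparseHW}
\|Z_A(\xi)\|_{L_r}\lesssim_\alpha L^2\big(\sqrt{r\gamma(A)}+r^{2/\alpha}\|A\|\big).
\end{equation}
Only the first term benefits from sparsity. For heavy tails, \cite{DHWZ} also improves the second one. Let $P=\Diag(p_i)$ and $\sigma_i=(\sum_ja_{ij}^2p_j)^{1/2}$, and define
\[
R_r(A)=\Big(\sum_ip_i\sigma_i^r\Big)^{1/r},\qquad M_r(A)=\Big(\sum_{i,j}p_{ij}|a_{ij}|^r\Big)^{1/r},
\]
with $R_\infty(A)=\max_i\sigma_i$ and $M_\infty(A)=\max_{i,j}|a_{ij}|$. For diagonal-free $A$ and $0<\alpha\le1$, the proof of \cite[Theorem 2]{DHWZ} gives
\begin{equation}\label{refined}
L^{-2}\|Z_A(\xi)\|_{L_r}\lesssim_\alpha \sqrt{r\gamma(A)}+r\|P^{1/2}AP^{1/2}\|+r^{\frac12+\frac1\alpha}R_r(A)+r^{\frac2\alpha}M_r(A).
\end{equation}
Related estimates appear in \cite{GLZ,HWZ}. Dai and Wang \cite{DW} have since treated polynomials of higher degree for $\alpha\le1$. For lighter tails, the recent paper \cite{DHWZ2} keeps the term $r^{3/2}R_\infty$ and improves $r^2M_\infty$ by a Bennett-type logarithm.

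At $\alpha=2$, the right side of \eqref{refined} becomes $\sqrt{r\gamma(A)}+r\kappa_r(A)$, where
\[
\kappa_r(A)=\|P^{1/2}AP^{1/2}\|+R_r(A)+M_r(A),\qquad \kappa(A)=\kappa_\infty(A).
\]
This bound is false for independent masks. Such a mask retains every coordinate with positive probability, so for Gaussian $\zeta$ and large $r$ the term $r\|A\|$ is unavoidable. For the all-ones matrix and $p_i=p\ge1/n$, we have $\|A\|=n$ but $\kappa(A)\le3pn$.

When a vector is sparsified on purpose, the law of the mask can be chosen. Call a mask \emph{pairwise independent} if $\E\delta_i\delta_j=p_{ij}$ for all $i,j$. Every quadratic form in $\xi$ then has the same mean and variance as in the independent model, because a nonzero moment $\E\xi_i\xi_j\xi_k\xi_l$ involves at most two distinct indices. This leads to a question that, to our knowledge, has not been considered:
\begin{quote}
\emph{Given $A$ and $p$, how strongly can $\xi^\T A\xi$ concentrate under a pairwise independent mask?}
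\end{quote}
We show that for Gaussian $\zeta$ the answer, for every $A$, $p$ and $r$, is the right side of \eqref{refined} at $\alpha=2$.

\paragraph{Notation}
The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\mathcal S_r}$. The Euclidean norm is $|\cdot|$, and $\preceq$ is the semidefinite order. For $J\subset[n]$, $A_J$ is the principal submatrix indexed by $J$. The support of the mask is $S=\{i:\delta_i=1\}$, and a maximum over the empty set is zero. We write $\kappa(A;q)$ for $\kappa(A)$ computed with probabilities $q_i$ in place of $p_i$. The constants $C,c$ and those implied by $\lesssim$ and $\asymp$ are universal unless a dependence on $\alpha$ is shown. We assume $n\ge2$, adding a zero row and column if necessary.

\paragraph{Organization of the paper}
The main results and some open questions complete this section. Section 2 states three applications, and Section 3 collects the tools. Section 4 constructs the mask and proves the main results. The applications are proved in Section 5.

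\subsection{Main results}

\begin{theorem}\label{T1}
For every symmetric $A$ and every $p\in(0,1]^n$, there is a pairwise independent mask $\delta$, depending only on $A$ and $p$, with the following property. If $0<\alpha\le2$ and the $\zeta_i$ are independent and centered with $\|\zeta_i\|_{\Psi_\alpha}\le L$, then for all $r\ge2$ and $t>0$,
\begin{align*}
\|Z_A(\xi)\|_{L_r}&\lesssim_\alpha L^2\big(\sqrt{r\gamma(A)}+r^{2/\alpha}\kappa_r(A)\big),\\
\PP\{|Z_A(\xi)|\ge L^2t\}&\le2\exp\Big(-c(\alpha)\min\Big\{\frac{t^2}{\gamma(A)},\Big(\frac t{\kappa(A)}\Big)^{\alpha/2}\Big\}\Big).
\end{align*}
\end{theorem}

\begin{remark}[Comparison with \cite{Zhou,DHWZ,DHWZ2}]
We always have $\kappa(A)\le3\|A\|$, and the example above shows that the gain over \eqref{sparseHW} can be of order $1/p$. In the sub-gaussian case, the row and entry terms now grow only linearly in $r$. For $\alpha\le1$, \eqref{refined} is the stronger bound, and our mask satisfies it too (Remark \ref{dom}).
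\end{remark}

For Gaussian variables, Theorem \ref{T1} cannot be improved for any matrix or any moment.

\begin{theorem}\label{T2}
Let $\zeta$ be a standard Gaussian vector. For every symmetric $A$, every $p\in(0,1]^n$ and every $r\ge2$,
\[
\min_\delta\|Z_A(\xi)\|_{L_r}\asymp\sqrt{r\gamma(A)}+r\kappa_r(A),
\]
where the minimum is over all pairwise independent masks.
\end{theorem}

Both results rest on the following statement about submatrices.

\begin{theorem}\label{T3}
The mask in Theorem \ref{T1} can be chosen so that, with probability one,
\begin{equation}\label{local}
\|A_S\|\lesssim\|P^{1/2}AP^{1/2}\|+\max_{i\in S}\sigma_i+\max_{i,j\in S}|a_{ij}| .
\end{equation}
Moreover, for every $A$ and $p$,
\[
\min_\delta\ \operatorname{ess\,sup}\|A_S\|\asymp\kappa(A),
\]
where the minimum is again over all pairwise independent masks.
\end{theorem}

\begin{remark}[Comparison with results on submatrices]
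(i). For independent sampling with equal $p_i$, Tropp \cite{Tr08}, building on Rudelson and Vershynin \cite{RV07}, bounded the moments of $\|A_S\|$ by the three terms in \eqref{local}. There the second and third terms carry the factors $\sqrt{\log n}$ and $\log n$. Theorem \ref{T3} removes these factors and holds for every outcome.

(ii). Selection arguments give a single large submatrix with a bound free of logarithms \cite{BT,Tr09}. The solution of the Kadison--Singer problem \cite{MSS}, in the form due to Ravichandran and Srivastava \cite{RS}, splits a diagonal-free matrix into $k$ principal blocks of norm $O(\|A\|/\sqrt k)$. A random block is a mask with $p_i=1/k$, but any two of its coordinates are either equal or mutually exclusive. Theorem \ref{T3} does not give a partition. It gives exact pairwise independence, arbitrary $p_i$, and a bound that is optimal for each matrix. Its proof does not use interlacing polynomials.
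\end{remark}

\begin{remark}[The mask must depend on $A$]
Let $p_i=p\ge n^{-1/2}$. Any mask has a possible support $S_0$ with $|S_0|\ge pn$. If $A$ is the indicator matrix of $S_0\times S_0$, then $\|A_{S_0}\|=|S_0|$, whereas $\kappa(A)\le3p|S_0|$.
\end{remark}

\subsection{Discussion}

The construction has three steps. First, a log-concave measure produces a random set $T$ on which a few prescribed matrices always have small norm. Its density contains determinantal barriers, in the spirit of Batson, Spielman and Srivastava \cite{BSS}. Second, the Brascamp--Lieb inequality shows that the matrix of logarithmic pair correlations of this measure has bounded $\kappa$-norm, whichever matrices were prescribed. By a fixed point argument, that matrix can itself be one of the prescribed ones. Third, because it has bounded norm on $T$, the correlations can be cancelled exactly by thinning $T$ with Gaussian signs. The sine transform used in this step is borrowed from Krivine \cite{Kri}.

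The resulting universal constants are very large. We leave three questions open.
\begin{enumerate}
\item Does Theorem \ref{T3} hold for $k$-wise independent masks, with a constant depending only on $k$?
\item Can the mask be sampled in polynomial time? Our proof uses Brouwer's theorem.
\item What replaces Theorem \ref{T2} for Weibull variables with $1<\alpha<2$?
\end{enumerate}

\section{Applications}

\subsection{Norms of sparse random vectors}

\begin{coro}\label{C1}
Let $B$ be a matrix with columns $b_1,\dots,b_n$, and put $s=\|BP^{1/2}\|+\max_i|b_i|$. There is a pairwise independent mask such that, for all $\zeta$ as in Theorem \ref{T1} with $\E\zeta_i^2=1$ and all $t>0$,
\[
\PP\Big\{\big||B\xi|-\|BP^{1/2}\|_F\big|\ge L^2t\Big\}\le2\exp\big(-c(\alpha)\min\{(t/s)^2,(t/s)^\alpha\}\big).
\]
\end{coro}

For $p_i=p$, the scale is $\sqrt p\,\|B\|+\max_i|b_i|$. The corresponding scale for independent masks in \cite[Theorem 5]{DHWZ} is $\|B\|$.

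\subsection{Leverage score sampling}

\begin{coro}\label{C2}
Let $b_1,\dots,b_n\in\R^m$ satisfy $\sum_ib_ib_i^\T=I$ and $|b_i|^2\le p_i$. There is a pairwise independent mask such that, with probability one,
\[
\sum_i\frac{\delta_i}{p_i}b_ib_i^\T\preceq CI.
\]
\end{coro}

With $p_i=|b_i|^2$, the expected sample size is $m$. The entries of this estimator of $I$ have the same means and covariances as under independent sampling. Under independent sampling, however, its norm is typically of order $\log m/\log\log m$ when the $b_i$ are many equal rescaled copies of each basis vector.

\subsection{Induced subgraphs of expanders}

\begin{coro}\label{C3}
Consider a $d$-regular graph whose adjacency eigenvalues, except for the largest, lie in $[-\lambda,\lambda]$. For each $p\in(0,1]$, the vertices can be sampled pairwise independently, each with probability $p$, so that the following always holds. All adjacency eigenvalues of the induced subgraph, except for the largest, have absolute value at most $C(p\lambda+\sqrt{pd}+1)$.
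\end{coro}

For $1/d\le p\le d/\lambda^2$, this is the Ramanujan order $\sqrt{pd}$.

\section{Preliminaries}

\subsection{Log-concave and Gaussian measures}

\begin{lemma}[Brascamp--Lieb \cite{BL}; see also \cite{BoL}]\label{BL}
Let $\mu$ have density proportional to $e^{-\Phi}$ on an open convex subset of $\R^n$, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succ0$. For every bounded $C^1$ function $F$,
\[
\Var_\mu F\le\E_\mu\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\rangle .
\]
\end{lemma}

\begin{lemma}\label{gauss}
Let $\rho$ be a symmetric diagonal-free matrix with $\|\rho\|<1$. Let $G_1,\dots,G_n\in\R^N$ be centered and jointly Gaussian with covariance $(I+\rho)\otimes I_N$.
\begin{enumerate}
\item[(i)] For $i\ne j$, all coordinates of $G_i$ and $G_j$ are positive with probability $4^{-N}(1+\frac2\pi\arcsin\rho_{ij})^N$.
\item[(ii)] For measurable $\varphi_i\ge0$, we have $\E\prod_i\varphi_i(G_i)\le\prod_i(\E\varphi_i(G_i)^2)^{1/2}$.
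\end{enumerate}
\end{lemma}

Part (i) is Sheppard's formula applied to $N$ independent pairs. Part (ii) is the improved H\"older inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}, which applies because $I+\rho\preceq2I$.

\subsection{Two matrix facts}

\begin{lemma}\label{matrix}
Let $B$ be symmetric.
\begin{enumerate}
\item[(i)] If $Q=\Diag(q_i)\succ0$, then $\|Q^{1/2}BQ^{1/2}\|\le\max_i\sum_j|b_{ij}|q_j$.
\item[(ii)] For $h\in\R^n$ let $B[h]=(e^{-h_i/2}b_{ij}e^{-h_j/2})_{i,j}$. The function $h\mapsto\|B[h]\|_{\mathcal S_k}$ is convex for each $1\le k\le\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The symmetric matrix in (i) is similar to $BQ$, whose spectral radius is at most its largest absolute row sum. For (ii), fix $h,h'\in\R^n$. The map $z\mapsto B[h+zh']$ is entire, and by unitary invariance its norm depends only on $\operatorname{Re}z$. By the three lines theorem, this norm is log-convex on the real line.
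\end{proof}

\subsection{Moments of nonnegative forms}

The next lemma is a version of the deletion method for upper tails; compare \cite{JR}.

\begin{lemma}\label{deletion}
Let $K\ge1$, and suppose that $\PP\{J\subset S\}\le\prod_{i\in J}(Kp_i)$ for all $J\subset[n]$. Let $(n_{ij})$ be symmetric with nonnegative entries. Then for $s\ge1$,
\[
\Big\|\sum_{i,j\in S}n_{ij}\Big\|_{L_s}\le K^2\sum_{i,j}n_{ij}p_{ij}+4s\Big\|\max_{i\in S}\sum_{j\in S}n_{ij}\Big\|_{L_s}.
\]
\end{lemma}

\begin{proof}
Let $Y_1$ be the sum on the left, $Y_2$ the maximum on the right, and $k=\lceil s\rceil$. The pairs $(i,j)\in S^2$ that meet a given set of at most $2(k-1)$ indices have total weight at most $4sY_2$. Choosing $k$ pairs one at a time, we obtain
\[
(Y_1-4sY_2)_+^k\le\sum\prod_{l=1}^kn_{i_lj_l}\delta_{i_l}\delta_{j_l},
\]
where the sum is over sequences for which the sets $\{i_l,j_l\}$ are disjoint. The right side has expectation at most $(K^2\sum n_{ij}p_{ij})^k$. The triangle inequality in $L_s$ finishes the proof.
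\end{proof}

\section{Proofs of main results}

\subsection{A log-concave measure with spectral barriers}\label{barrier}

Fix $\varepsilon=1/200$ and $q\in(0,1]^n$, and let $Q=\Diag(q_i)$. Let $B_1,B_2,B_3$ be symmetric diagonal-free matrices with $\kappa(B_l;q)\le\varepsilon$. Define
\[
H=4\sum_{l=1}^3B_lQB_l,
\]
and let $\mathcal B$ be the list of seven matrices $\pm B_1,\pm B_2,\pm B_3,H$. We have $H\succeq0$, $H_{ii}\le12\varepsilon^2$ and
\[
HQH\preceq\|Q^{1/2}HQ^{1/2}\|\,H\preceq12\varepsilon^2H.
\]
Hence each $B\in\mathcal B$ satisfies
\begin{equation}\label{closure}
b_{ii}\ge0,\qquad|b_{ij}|\le\varepsilon,\qquad BQB\preceq H/4,\qquad(BQB)_{ii}\le3\varepsilon^2 .
\end{equation}

For $h\in(0,\infty)^n$ put $w_i=e^{-h_i}$ and $W=\Diag(w_i)$, so that $B[h]=W^{1/2}BW^{1/2}$. Let
\[
\Omega=\{h\in(0,\infty)^n:\ B[h]\prec I\text{ for all }B\in\mathcal B\}.
\]
This is a nonempty open set. Since $\mathcal B$ contains both signs of each $B_l$ and $H\succeq0$, it is also defined by the conditions $\|B[h]\|<1$ for $B\in\mathcal B$. Let $\nu_i$ be the probability measure on $(0,\infty)$ with density $q_ite^{-\sqrt{q_i}t}$. Then
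\begin{equation}\label{nu}
\int e^{-t}\,d\nu_i(t)\le q_i,\qquad\nu_i((0,1))\le q_i/2 .
\end{equation}
In this subsection $h$ has the probability law
\begin{equation}\label{mu}
d\mu(h)\ \propto\ \one_\Omega(h)\prod_{B\in\mathcal B}\det(I-BW)^2\prod_{i=1}^nd\nu_i(h_i).
\end{equation}

We first describe its conditional laws. For $h\in\Omega$ and $B\in\mathcal B$, set
\[
\Gamma_B=(W^{-1}-B)^{-1}=W(I-BW)^{-1}\succ0 .
\]
Given $J\subset[n]$, let $W^J$ be $W$ with the entries indexed by $J$ replaced by zero, and let $\Gamma_B^J=W^J(I-BW^J)^{-1}$. Increasing coordinates of $h$ keeps $h$ in $\Omega$ and decreases $\Gamma_B$. Letting $h_i\to\infty$ for $i\in J$ gives $0\preceq\Gamma_B^J\preceq\Gamma_B$. The matrix
\[
\Sigma_B^J=(B+B\Gamma_B^JB)_J
\]
has nonnegative diagonal and does not depend on $(h_i)_{i\in J}$. Fix the remaining coordinates. By the Schur complement formula, $h\in\Omega$ if and only if $W_J^{1/2}\Sigma_B^JW_J^{1/2}\prec I$ for all $B\in\mathcal B$, and
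\begin{equation}\label{schur}
\det(I-BW)=\det(I-BW^J)\det(I-W_J^{1/2}\Sigma_B^JW_J^{1/2}).
\end{equation}
In particular, the conditional density of $h_i$ with respect to $\nu_i$ is proportional to
\begin{equation}\label{onesite}
\prod_{B\in\mathcal B}\big(1-w_i\Sigma_B^{\{i\}}\big)_+^2,
\end{equation}
which is nondecreasing in $h_i$. Chebyshev's association inequality therefore gives
\begin{equation}\label{upper}
\E[\varphi(h_i)\mid(h_j)_{j\ne i}]\le\int\varphi\,d\nu_i\qquad\text{for nonincreasing }\varphi\ge0 .
\end{equation}

The next lemma shows that the barriers have little effect on any two coordinates.

\begin{lemma}\label{resolvent}
We have $\E\Gamma_B\preceq2Q$ for each $B\in\mathcal B$. Moreover, for $i\ne j$ and measurable $\varphi\ge0$,
\begin{equation}\label{lower}
\E\varphi(h_i,h_j)\ge\frac12\iint\varphi\,d\nu_i\,d\nu_j .
\end{equation}
\end{lemma}

\begin{proof}
Fix $B\in\mathcal B$ and $u\in\R^n$, and let $v=(I-BW)^{-1}u$. The variable $w_i$ occurs only in the $i$th column of $I-BW$. By Cramer's rule, $v_i\det(I-BW)$ is bounded and does not depend on $h_i$. Boundedness and \eqref{mu} give $\E v_i^2<\infty$.

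As a function of $h_i$, the product of $v_i^2$ and \eqref{onesite} is thus a constant multiple of \eqref{onesite} with the factor belonging to $B$ replaced by $\one\{w_i\Sigma_B^{\{i\}}<1\}$. This function is still nondecreasing. The association inequality and \eqref{nu} yield $\E w_iv_i^2\le q_i\E v_i^2$, so
\[
\E\,v^\T Wv\le\E\,v^\T Qv=:V^2 .
\]
By \eqref{closure} and $H[h]\prec I$,
\[
|Q^{1/2}BWv|^2\le\tfrac14v^\T WHWv\le\tfrac14v^\T Wv .
\]
Since $v=u+BWv$, it follows that $V\le|Q^{1/2}u|+V/2$, that is, $V\le2|Q^{1/2}u|$. Also $\E W\preceq Q$ by \eqref{upper}. The Cauchy--Schwarz inequality now gives
\[
\E\,u^\T\Gamma_Bu=\E\,u^\T Wv\le|Q^{1/2}u|\,V\le2u^\T Qu .
\]

For the second claim, take $J=\{i,j\}$ and $\Delta=\sum_{B\in\mathcal B}\|\Sigma_B^J\|$. We have
\[
\|\Sigma_B^J\|\le2\varepsilon+(B\Gamma_BB)_{ii}+(B\Gamma_BB)_{jj}.
\]
The first claim and \eqref{closure} give $\E\Delta\le7(2\varepsilon+12\varepsilon^2)\le1/8$.

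By \eqref{schur}, the conditional density of $(h_i,h_j)$ with respect to $\nu_i\otimes\nu_j$ is proportional to
\[
\one_\Omega(h)\prod_{B\in\mathcal B}\det(I-W_J^{1/2}\Sigma_B^JW_J^{1/2})^2 .
\]
This expression is at most $1$ by Hadamard's inequality. If $\Delta<1$, it is everywhere at least $\prod_B(1-\|\Sigma_B^J\|)^4\ge1-4\Delta$. So the normalized conditional density is always at least $1-4\Delta$. Averaging over the other coordinates proves \eqref{lower}.
\end{proof}

Let $f(t)=(1-t)_+^3$, and define
\[
X_i=f(h_i),\qquad x_i=\E X_i,\qquad x_{ij}=\E X_iX_j,\qquad m_i=\int f\,d\nu_i .
\]
Since $\int_0^1tf(t)\,dt=1/20$, we have $m_i\ge q_i/(20e)$. By \eqref{upper} and \eqref{lower}, for $i\ne j$,
\begin{equation}\label{marginals}
\frac{q_i}{110}\le\frac{m_i}2\le x_i\le m_i,\qquad\frac{m_im_j}2\le x_{ij}\le m_im_j .
\end{equation}

\begin{lemma}\label{variance}
We have $\Cov(X)\preceq Q$. If $\max_i|c_i|\le1/12$, then
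\[
\log\E\exp\Big(\sum_ic_i(X_i-x_i)\Big)\le\sum_ic_i^2q_i .
\]
\end{lemma}

\begin{proof}
The set $\Omega$ is convex by Lemma \ref{matrix}(ii). On $\Omega$,
\begin{align*}
-\log\det(I-B_l[h])-\log\det(I+B_l[h])&=\sum_{k\ge1}\frac1k\|B_l[h]\|_{\mathcal S_{2k}}^{2k},\\
-\log\det(I-H[h])&=\sum_{k\ge1}\frac1k\|H[h]\|_{\mathcal S_k}^k .
\end{align*}
These functions are convex by the same lemma. Taking the densities of the $\nu_i$ into account, the negative logarithm of the density of $\mu$ has Hessian at least $\Diag(h_i^{-2})$.

Let $\mu_c$ be the probability measure proportional to $e^{\langle c,X\rangle}\mu$. As $0\le f''\le6\cdot\one_{(0,1)}$, the corresponding Hessian for $\mu_c$ is at least $\frac12\Diag(h_i^{-2})$. Conditioning on the other coordinates and using \eqref{upper} gives $\mu_c\{h_i<1\}\le e^{1/12}q_i/2\le q_i$. Since $|tf'(t)|\le\frac12\one_{(0,1)}(t)$, Lemma \ref{BL} yields
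\[
\Var_{\mu_c}\langle u,X\rangle\le2\sum_iu_i^2\,\E_{\mu_c}\big[h_i^2f'(h_i)^2\big]\le\sum_iu_i^2q_i .
\]
The case $c=0$ is the first claim. The second follows by integrating twice, because the second derivative of $t\mapsto\log\E e^{t\langle c,X\rangle}$ is $\Var_{\mu_{tc}}\langle c,X\rangle$.
\end{proof}

\begin{lemma}\label{logcorr}
Let $\Lambda'$ be the diagonal-free matrix with $\Lambda'_{ij}=\log(x_ix_j/x_{ij})$ for $i\ne j$. Then $\kappa(\Lambda';q)\le C_0:=10^5$.
\end{lemma}

\begin{proof}
Let $\tau$ be the diagonal-free matrix with $\tau_{ij}=\Cov(X_i,X_j)/(x_ix_j)$ for $i\ne j$. Then $\Lambda'_{ij}=-\log(1+\tau_{ij})$, and $-1/2\le\tau_{ij}\le3$ by \eqref{marginals}. By Lemma \ref{variance}, the off-diagonal part of $\Cov(X)$ lies between $-Q$ and $Q$. Since $q_i/x_i\le110$,
\[
\|Q^{1/2}\tau Q^{1/2}\|\le110^2 .
\]
The conditional expectation of $X_i$ given $(h_j)_{j\ne i}$ lies in $[0,m_i]$. Conditioning and Lemma \ref{variance} therefore give
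\[
\Big|\Cov\Big(X_i,\sum_{j\ne i}u_jX_j\Big)\Big|\le m_i\Big(\sum_{j\ne i}u_j^2q_j\Big)^{1/2}
\]
for all $u$. Hence $\sum_{j\ne i}\Cov(X_i,X_j)^2/q_j\le m_i^2\le4x_i^2$, and so
\[
\sum_j\tau_{ij}^2q_j\le220^2 .
\]
Finally, $|\Lambda'_{ij}+\tau_{ij}|\le\tau_{ij}^2$ and $|\Lambda'_{ij}|\le\min\{2|\tau_{ij}|,\log4\}$. Applying Lemma \ref{matrix}(i) to $\Lambda'+\tau$, we obtain
\[
\kappa(\Lambda';q)\le(110^2+220^2)+440+\log4\le C_0 .\qedhere
\]
\end{proof}

\subsection{Exact pairwise independence}

\begin{prop}\label{mask}
There is a universal constant $K\ge1$ with the following property. If $A_1,A_2$ are symmetric and diagonal-free with $\kappa(A_1),\kappa(A_2)\le1$, then some pairwise independent mask satisfies:
\begin{enumerate}
\item[(a)] $\|(A_l)_S\|\le800K$ almost surely, for $l=1,2$;
\item[(b)] $\PP\{J\subset S\}\le\prod_{i\in J}(Kp_i)$ for all $J\subset[n]$;
\item[(c)] $\log\E\exp(\sum_ic_i(\delta_i-p_i))\le6K\sum_ic_i^2p_i$ whenever $\max_i|c_i|\le1/24$.
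\end{enumerate}
\end{prop}

\begin{proof}
Set
\[
N=\lceil4eC_0/\varepsilon\rceil,\qquad K=110\cdot2^N,\qquad q_i=\min\{1,Kp_i\}.
\]
For $l=1,2$ let $B_l=\varepsilon A_l/K$. Since $q_i\le Kp_i$, we have $\kappa(B_l;q)\le\varepsilon$.

\emph{Step 1: the fixed point.}
Let $\mathcal K$ be the compact convex set of symmetric diagonal-free matrices $\Lambda$ with $\kappa(\Lambda;q)\le C_0$. For $\Lambda\in\mathcal K$, apply Section \ref{barrier} with $B_3=\varepsilon\Lambda/C_0$. Lemma \ref{logcorr} produces a matrix $\Lambda'\in\mathcal K$.

The map $\Lambda\mapsto\Lambda'$ is continuous. Indeed, the weight multiplying $\prod_id\nu_i$ in \eqref{mu} is the product of $(1-\lambda)_+^2$ over all eigenvalues $\lambda$ of the matrices $B[h]$, $B\in\mathcal B$. It is uniformly bounded, is continuous in $\Lambda$, and has positive integral. By dominated convergence, the positive numbers $x_i$ and $x_{ij}$ depend continuously on $\Lambda$.

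Brouwer's theorem gives a fixed point $\Lambda$. For the corresponding measure $\mu$,
\begin{equation}\label{fixed}
x_{ij}e^{\Lambda_{ij}}=x_ix_j\qquad(i\ne j).
\end{equation}
Draw $h$ from this measure and put $T=\{i:h_i<1\}$. Since $w_i>1/e$ on $T$ and $\|B[h]\|<1$,
\begin{equation}\label{onT}
\|B_T\|\le e\quad(B\in\mathcal B),\qquad\text{and in particular}\qquad\|\Lambda_T\|\le N/4 .
\end{equation}

\emph{Step 2: thinning.}
Let $y_{ij}=\Lambda_{ij}/N$ for $i,j\in T$, and $y_{ij}=0$ otherwise. Thus $\|y\|\le1/4$. Define
\[
\rho_{ij}=\sin\Big(\frac\pi2(e^{y_{ij}}-1)\Big).
\]
As $|y_{ij}|\le1/4$, Taylor's formula gives $|\rho_{ij}-\frac\pi2y_{ij}|\le2y_{ij}^2$. By Lemma \ref{matrix}(i),
\[
\|\rho\|\le\frac\pi2\|y\|+2\max_i\sum_jy_{ij}^2\le\frac\pi8+\frac18<1 .
\]
Given $h$, draw $G_1,\dots,G_n$ as in Lemma \ref{gauss}. Let $\eta_i$ be the indicator that all coordinates of $G_i$ are positive. Since $|e^{y_{ij}}-1|<1$, part (i) of that lemma gives
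\[
\E[\eta_i\mid h]=2^{-N},\qquad\E[\eta_i\eta_j\mid h]=4^{-N}e^{\Lambda_{ij}}\quad(i,j\in T,\ i\ne j).
\]
Call $i$ \emph{light} if $q_i<1$ and \emph{heavy} otherwise. For light $i$, \eqref{marginals} shows that $\theta_i:=2^Np_i/x_i\le1$. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $(h,G)$. Define
\[
\delta_i=\begin{cases}\eta_i\one\{U_i<\theta_iX_i\},&i\text{ light},\\ \one\{U_i<p_i\},&i\text{ heavy}.\end{cases}
\]
Recall that $X_i=0$ outside $T$. For distinct light indices $i,j$, equation \eqref{fixed} gives
\[
\E\delta_i=2^{-N}\theta_ix_i=p_i,\qquad\E\delta_i\delta_j=4^{-N}\theta_i\theta_jx_{ij}e^{\Lambda_{ij}}=p_ip_j .
\]
Each heavy coordinate is independent of all the others. Thus $\delta$ is a pairwise independent mask.

\emph{Step 3: the three properties.}
Split $(B_l)_S$ into light and heavy indices. The light indices of $S$ lie in $T$, so the light diagonal block has norm at most $e$. Heavy indices have $q_i=1$, so the heavy diagonal block has norm at most $\|Q^{1/2}B_lQ^{1/2}\|\le\varepsilon$. For the same reason, the squared norm of the off-diagonal block is at most
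\[
\|(B_lQB_l)_T\|\le\|H_T\|/4<1,
\]
by \eqref{closure} and \eqref{onT}. Hence $\|(B_l)_S\|\le4$, which proves (a).

Repeated use of \eqref{upper} gives $\PP\{J\subset T\}\le\prod_{i\in J}q_i$. Together with the independence of the heavy coordinates, this proves (b).

In (c), the heavy coordinates contribute at most $\sum_{i\text{ heavy}}c_i^2p_i$. In the rest of the proof, all sums and products are over light indices. Given $h$, integrate out the $U_i$, and then apply Lemma \ref{gauss}(ii) and Jensen's inequality. Since $\E[\delta_i\mid h]=p_iX_i/x_i$,
\[
\E\big[e^{\sum c_i\delta_i}\mid h\big]\le\prod\E[e^{2c_i\delta_i}\mid h]^{1/2}\le\exp\Big(\sum(c_i+2c_i^2)\frac{p_i}{x_i}X_i\Big).
\]
The coefficient of $X_i$ has absolute value at most $2|c_i|\le1/12$. Lemma \ref{variance} gives
\[
\log\E e^{\sum c_i\delta_i}\le\sum(c_i+2c_i^2)p_i+4\sum c_i^2q_i,
\]
and (c) follows.
\end{proof}

\begin{remark}\label{dom}
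By \eqref{upper} and sequential coupling, we can arrange that $\delta\le\delta'$, where $\delta'$ has independent Bernoulli$(q_i)$ coordinates and $(\delta,\delta')$ is independent of $\zeta$. For diagonal-free $A$, the form masked by $\delta$ is the conditional expectation of the form masked by $\delta'$, given $\delta$, $\delta'$ and $(\zeta_i)_{i\in S}$. Its $L_r$ norms are therefore no larger. Thus bounds for independent masks, such as \eqref{refined}, also hold for our mask, with $p_i$ replaced by $q_i\le Kp_i$.
\end{remark}

\subsection{The upper bounds}

\begin{proof}[Proof of \eqref{local}]
Assume $A\ne0$. Let $a=\|P^{1/2}AP^{1/2}\|>0$, $d_i=a+\sigma_i$ and $D=\Diag(d_i)$. Let $A^\circ$ be the off-diagonal part of $A$, and define $\hat a_{ij}=a^\circ_{ij}/(d_i+d_j)$. Then $\sum_j\hat a_{ij}^2p_j\le1$ for every $i$. Since $\|P^{1/2}A^\circ P^{1/2}\|\le2a$ and $D\succeq aI$,
\[
\|P^{1/2}\hat AP^{1/2}\|=\Big\|\int_0^\infty e^{-tD}P^{1/2}A^\circ P^{1/2}e^{-tD}\,dt\Big\|\le1 .
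\]
Let $A_1$ have entries $\hat a_{ij}\one\{|\hat a_{ij}|\le1\}$, and let $A_2$ have entries $\one\{|\hat a_{ij}|>1\}$. The entries of both $\hat A-A_1$ and $A_2$ are bounded in absolute value by $\hat a_{ij}^2$. Lemma \ref{matrix}(i) gives $\kappa(A_1)\le4$ and $\kappa(A_2)\le3$.

Take the mask supplied by Proposition \ref{mask} for $A_1/4$ and $A_2/4$. With $\circ$ denoting the entrywise product,
\[
A=\Diag(a_{ii})+DA_1+A_1D+A\circ A_2 .
\]
Since $A_2$ has nonnegative entries, it follows that
\[
\|A_S\|\le2\|(A_1)_S\|\max_{i\in S}d_i+\big(1+\|(A_2)_S\|\big)\max_{i,j\in S}|a_{ij}| .
\]
Property (a) now proves \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Use the same mask, assume $L=1$, and put $Y=\|A_S\|$. By \eqref{local}, $Y\lesssim\kappa(A)$ almost surely. Bounding the two maxima in \eqref{local} by $\ell_r$ sums and using $\E\delta_i\delta_j=p_{ij}$ also gives $\|Y\|_{L_r}\lesssim\kappa_r(A)$. It is therefore enough to prove
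\begin{equation}\label{goal}
\|Z_A(\xi)\|_{L_r}\lesssim_\alpha\sqrt{r\gamma(A)}+r^{2/\alpha}\|Y\|_{L_r}.
\end{equation}
The tail bound then follows from Markov's inequality, with $r$ a small multiple of $\min\{t^2/\gamma(A),(t/\kappa(A))^{\alpha/2}\}$. If this $r$ is less than $2$, the tail bound is trivial for small $c(\alpha)$.

Apply Lemma \ref{deletion} with $n_{ij}=a_{ij}^2$ and $s=r/2$, using property (b). Every row of $A_S$ has length at most $Y$, so
\[
\big\|\|A_S\|_F\big\|_{L_r}^2\le K^2\gamma(A)+2r\|Y\|_{L_r}^2 .
\]
Applying \eqref{HW} conditionally on $\delta$, we conclude that $Z_A(\xi)-\E[Z_A(\xi)\mid\delta]$ obeys the bound in \eqref{goal}.

It remains to treat
\[
\E[Z_A(\xi)\mid\delta]=\sum_ic_i(\delta_i-p_i),\qquad c_i=a_{ii}\E\zeta_i^2 .
\]
Let $v^2=\sum_ic_i^2p_i\lesssim_\alpha\gamma(A)$ and $J=\{i:|c_i|>v/\sqrt r\}$. Property (c) gives a Bernstein bound for the sum over $i\notin J$, whose $L_r$ norm is thus at most
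\[
C\Big(\sqrt r\,v+r\max_{i\notin J}|c_i|\Big)\lesssim\sqrt r\,v.
\]
For the remaining indices, $\sum_{i\in J}|c_i|p_i\le\sqrt r\,v$. Lemma \ref{deletion}, applied to the diagonal matrix with entries $|c_i|\one\{i\in J\}$, gives
\[
\Big\|\sum_{i\in J}|c_i|\delta_i\Big\|_{L_r}\lesssim\sqrt r\,v+r\Big\|\max_{i\in S}|c_i|\Big\|_{L_r}\lesssim_\alpha\sqrt r\,v+r\|Y\|_{L_r}.
\]
As $r\le r^{2/\alpha}$, this proves \eqref{goal}.
\end{proof}

\subsection{The lower bounds}

\begin{lemma}\label{schatten}
For every pairwise independent mask and every $2\le r<\infty$,
\[
\kappa_r(A)\le6\big(\E\|A_S\|_{\mathcal S_r}^r\big)^{1/r}.
\]
\end{lemma}

\begin{proof}
Assume $A\ne0$, and let $s^r=\E\|A_S\|_{\mathcal S_r}^r$. By Jensen's inequality for the spectral decomposition of $A_S^2$,
\[
\|A_S\|_{\mathcal S_r}^r\ge\sum_{i\in S}\Big(\sum_{j\in S}a_{ij}^2\Big)^{r/2}\ge\sum_{i,j\in S}|a_{ij}|^r .
\]
Pairwise independence gives $\E[\sum_{j\in S}a_{ij}^2\mid\delta_i=1]\ge\sigma_i^2$. Taking expectations and using Jensen's inequality again, we obtain $R_r(A)\le s$ and $M_r(A)\le s$.

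Fix a unit vector $x$ and put $u_i=\delta_ix_i/\sqrt{p_i}$. Pairwise independence gives
\[
\E|u|^2=1,\qquad\E\sum_{i\ne j}u_i^2u_j^2\le1,\qquad\E\sum_{i\ne j}a_{ij}u_iu_j=x^\T P^{1/2}A^\circ P^{1/2}x .
\]
Split the spectral decomposition as $A_S=A'+A''$, where $A'$ contains the eigenvalues of absolute value at most $s$. Then $\|A'\|\le s$ and $\E\|A''\|_F^2\le s^{2-r}s^r=s^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\E\sum_{i\ne j}a_{ij}u_iu_j\Big|\le2s\,\E|u|^2+\big(\E\|A''\|_F^2\big)^{1/2}\le3s .
\]
Finally, $p_i|a_{ii}|\le M_r(A)\le s$. Hence $\|P^{1/2}AP^{1/2}\|\le4s$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T3}]
The upper bound on the minimum follows from \eqref{local}. For the lower bound, let $r\to\infty$ in Lemma \ref{schatten}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The upper bound is Theorem \ref{T1} with $\alpha=2$. For the lower bound, we recall a standard Gaussian estimate. Let $B$ be symmetric, and let $g,g'$ be independent standard Gaussian vectors. The variable $g^\T Bg-g'^\T Bg'=(g+g')^\T B(g-g')$ has the law of $2g^\T Bg'$. Therefore
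\[
\|g^\T Bg-\tr B\|_{L_r}\ge\|g^\T Bg'\|_{L_r}\asymp\sqrt r\,\big\||Bg'|\big\|_{L_r}\gtrsim\sqrt r\,\|B\|_F+r\|B\| .
\]
We also have
\[
\|B\|_{\mathcal S_r}\le\|B\|^{1-2/r}\|B\|_F^{2/r}\le2\max\{\|B\|,\|B\|_F/\sqrt r\}.
\]
Apply these bounds to $B=A_S$, conditionally on an arbitrary pairwise independent mask. We get
\[
2\|Z_A(\xi)\|_{L_r}\ge\big\|Z_A(\xi)-\E[Z_A(\xi)\mid\delta]\big\|_{L_r}\gtrsim\sqrt r\,\big(\E\|A_S\|_F^2\big)^{1/2}+r\big(\E\|A_S\|_{\mathcal S_r}^r\big)^{1/r}.
\]
Since $\E\|A_S\|_F^2=\gamma(A)$, Lemma \ref{schatten} completes the proof.
\end{proof}

\section{Proofs of applications}

\begin{proof}[Proof of Corollary \ref{C1}]
Take $A=B^\T B$ and $v=\|BP^{1/2}\|_F$, so that $Z_A(\xi)=|B\xi|^2-v^2$. We have $\sigma_i\le\|BP^{1/2}\|\,|b_i|$. Thus $\kappa(A)\le3s^2$ and
\[
\gamma(A)\le\sum_ip_i\big(|b_i|^4+\sigma_i^2\big)\le s^2v^2 .
\]
Unit variance implies $L\gtrsim_\alpha1$. On the event in the statement,
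\[
|Z_A(\xi)|\ge\max\{L^2tv,L^4t^2\}\gtrsim_\alpha L^2\max\{tv,t^2\}.
\]
Now apply the tail bound of Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Let $A$ be the Gram matrix of the vectors $b_i/\sqrt{p_i}$. Then $\|P^{1/2}AP^{1/2}\|=1$, $\sigma_i^2=|b_i|^2/p_i\le1$ and $|a_{ij}|\le1$. The matrix in the statement has norm $\|A_S\|$, so Theorem \ref{T3} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C3}]
Let $A$ be the adjacency matrix minus $\frac dn\one\one^\T$. Then $\|A\|\le\lambda$, $\sigma_i^2\le pd$ and $|a_{ij}|\le1$. Theorem \ref{T3} gives $\|A_S\|\lesssim p\lambda+\sqrt{pd}+1$. The adjacency matrix of the induced subgraph is $A_S$ plus a positive semidefinite matrix of rank at most one. By eigenvalue interlacing, all its eigenvalues except the largest lie in $[-\|A_S\|,\|A_S\|]$.
\end{proof}

\end{document}
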